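\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}

\title{Artificial viscosity and the least time for numerical boundary control of linear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly a boundary control can bring a discretised linear hyperbolic system exactly to rest, if its $L^2$-norm must stay bounded under mesh refinement. Suppose that the characteristics are coupled in cascades, as in a $2\times2$ system with a control at one end and a non-zero reflection at the other. Then the least time for the upwind scheme is that of the differential problem with each travel time multiplied by $2-\nu$, where $\nu$ is the corresponding Courant number. This factor does not depend on the mesh size, and it is the same for all three-point schemes with viscosity coefficient between $\nu$ and $(1+\nu^2)/2$. In any shorter time the cost grows at least exponentially with the number of cells, even for constant data. When all speeds have the same modulus, a transfer principle gives the same factor for the upwind scheme under every exactly controllable boundary coupling, and for a class of balance laws. Finally, for the upwind scheme with Courant numbers below one, arbitrary constant speeds, arbitrary boundary coupling and no source term, we find the supremum of the mesh-uniform decay rates over all linear state feedbacks. It is negative for some exactly controllable $2\times2$ systems.
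\end{abstract}

\section{Introduction}

A one-dimensional hyperbolic system can be driven to a steady state by acting on its incoming characteristics. Dissipative boundary conditions give exponential decay, which is usually proved with a weighted $L^2$ Lyapunov function \cite{BC}. Suitable controls reach the steady state in finite time, and for large classes of systems the least time is an explicit combination of the travel times of the characteristics \cite{Ru,CN,HO}.

For finite volume discretisations, decay estimates were obtained in \cite{BH,GS,GH}. Banda and Weldegiyorgis \cite{BW} asked how the artificial viscosity $\epsilon$ of the upwind scheme affects a boundary feedback when the CFL number is below one. Their estimate replaces the decay rate $\alpha\mu$ of the Lyapunov function by $\alpha\mu e^{-\mu\dx}-\epsilon\mu^2$. Herty, Hinzmann, M\"uller and Thein \cite{HHMT} described the effect for three-point schemes by a residual term. In these results the feedback is prescribed and the correction disappears as the mesh is refined. They leave open whether artificial viscosity limits what the \emph{best} control can achieve.

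For standard conservative discretisations of the wave equation, the discrete controls are unbounded under refinement \cite{IZ}; see \cite{Prop} for recent work. Courant number one is an exception \cite{NZ}. Numerical viscosity is a known remedy \cite{EZ}, and Micu \cite{Mi} proved that it restores uniform controllability of a semi-discrete wave equation in sufficiently large time. To our knowledge, the least such time has not been identified for a scheme with artificial viscosity. This is the discrete counterpart of the question of Coron and Guerrero on transport with vanishing diffusion \cite{CG,Gl,Li,DE}. We make no claim here about that differential problem.

We show that artificial viscosity has an effect of order one, however fine the mesh. Consider a $2\times2$ system on $[0,1]$ with speeds $a^-<0<a^+$, a control at one end and a non-zero reflection at the other. Its least control time is $1/a^++1/|a^-|$. For the upwind scheme with Courant numbers $\nu^\pm$, the least time with bounded controls turns out to be
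\begin{equation}\label{intro}
T^\sharp=\frac{2-\nu^+}{a^+}+\frac{2-\nu^-}{|a^-|}.
\end{equation}
Theorem \ref{thm:cascade} proves this for all systems coupled in cascades and for a range of viscosity coefficients. Theorem \ref{thm:transfer} is a transfer principle which needs a common Courant number but no cascade structure. It applies to networks and to some balance laws. Theorem \ref{thm:rate} gives the best mesh-uniform decay rate of the upwind scheme, for Courant numbers below one and any boundary coupling. It also shows that the first two theorems need some structural hypothesis. The results on $T^\sharp$ concern exact extinction, and do not prevent the numerical solution from becoming small earlier.

The proofs use several classical ideas. Complex analysis is the usual tool for the Coron--Guerrero problem \cite{CG,Gl}. Our polynomials $R_j$ are those of birth-and-death chains \cite{KM}, and inequality \eqref{mean} is a version of Bernstein's inequality for rational functions, compare \cite{BE}. The passage from an exactly controllable system to a diffusive one is in the spirit of transmutation \cite{Mil}. Rank tests like that of Theorem \ref{thm:rate} are known for difference equations \cite{HV,CFMS}, and frequencies of order $\epsilon^{-1/2}$ play a similar role for physical viscosity in \cite{BCH}.

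Section \ref{sec1} states the problem and explains where the factor $2-\nu$ comes from. Section \ref{sec2} contains the theorems and their proofs. In Section \ref{sec3} they are applied to the test cases of \cite{BW}.

\section{Motivation and Definition of the Problem}\label{sec1}

Consider $m$ linear conservation laws on $[0,1]$, written in Riemann invariants, with constant non-zero speeds. After replacing $x$ by $1-x$ in the components with negative speed, the system and its boundary condition read
\begin{equation}\label{pde}
\partial_tU+\diag(a_1,\dots,a_m)\,\partial_xU=0,\qquad U(t,0)=KU(t,1)+Bv(t),
\end{equation}
with $a_i>0$, real matrices $K,B$ and a control $v$. The travel times are $\tau_i=1/a_i$.

Let $\dx=1/J$, $\dt=\lambda\dx$ and $t^n=n\dt$. The ratio $\lambda$ is fixed, and the Courant numbers $\nu_i=\lambda a_i$ lie in $(0,1]$. For fixed viscosity coefficients $q_i>0$, and $1\le j\le J$, the scheme is
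\begin{equation}\label{scheme}
\begin{aligned}
U_{i,j}^{n+1}&=U_{i,j}^n-\frac{\nu_i}2\big(U^n_{i,j+1}-U^n_{i,j-1}\big)+\frac{q_i}2\big(U^n_{i,j+1}-2U^n_{i,j}+U^n_{i,j-1}\big),\\
U_0^n&=KU_J^n+Bv^n,\qquad U^n_{J+1}=U_J^n,
\end{aligned}
\end{equation}
where $U_j^n=(U^n_{i,j})_i$. The upwind scheme has $q_i=\nu_i$, the Lax--Wendroff scheme $q_i=\nu_i^2$, and the Lax--Friedrichs scheme $q_i=1$.

We write $|\cdot|$ for the Euclidean norm of a vector or a sequence, and $U^n=(U_j^n)_{1\le j\le J}$. The weights $\dx$ and $\dt$ of the discrete $L^2$-norms are omitted, since their ratio is fixed. The positive constants $C,c$ never depend on $J$.

\begin{defn}[Uniform control time]\label{def:time}
Let $N=\lfloor T/\dt\rfloor$. The cost $C_J(T)\in[0,\infty]$ is the least constant such that every $U^0$ can be steered to $U^N=0$ with $|v|\le C_J(T)|U^0|$. The uniform control time is
\[
T^\sharp=\inf\Big\{T>0:\ \limsup_{J\to\infty}C_J(T)<\infty\Big\}.
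\]
\end{defn}

Write the scheme as $U^{n+1}=AU^n+Ev^n$. By duality, $C_J(T)$ is the best constant in
\begin{equation}\label{obs}
|(A^\top)^N\phi|^2\le C_J(T)^2\sum_{n=0}^{N-1}|E^\top(A^\top)^n\phi|^2\qquad\text{for all }\phi.
\end{equation}
The remaining part of a control of least norm is itself of least norm for the current state. This control is therefore given by a time-dependent linear feedback $v^n=F^nU^n$. Conversely, a lower bound for $C_J(T)$ applies to every feedback law, linear or not.

The weighted Lyapunov function of \cite{BH,BW} gives the following bound. In particular, bounded controls produce bounded states.

\begin{lem}\label{lem:wp}
Let $\nu_i\le q_i\le1$ for all $i$. There are $C,\mu>0$ such that all solutions of \eqref{scheme} satisfy
\[
|U^n|^2+\sum_{k<n}|U_J^k|^2\le Ce^{\mu n\dx}\Big(|U^0|^2+\sum_{k<n}|v^k|^2\Big).
\]
\end{lem}

\begin{proof}
For one component, drop the index $i$ and put
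\begin{equation}\label{rj}
\alpha=\frac{q+\nu}2,\qquad\gamma=\frac{q-\nu}2,\qquad r_j=\frac{1-(\gamma/\alpha)^j}{\nu}.
\end{equation}
Then $\alpha r_j-\gamma r_{j-1}=1$ and $1/\alpha\le r_j\le1/\nu$ for $j\ge1$. By convexity,
\[
(U_j^{n+1})^2\le\alpha(U^n_{j-1})^2+(1-q)(U_j^n)^2+\gamma(U^n_{j+1})^2 .
\]
If these inequalities are added with weights $r_j$, the coefficient of $(U_k^n)^2$ is $1$ for $k=0$, $r_k$ for $0<k<J$, and $r_J-1$ for $k=J$. Hence, for $\mu>0$, the function $\mathcal L^n=\sum_{i,j}r_{i,j}e^{\mu j\dx}(U_{i,j}^n)^2$ satisfies
\[
\mathcal L^{n+1}\le e^{\mu\dx}\big(\mathcal L^n+|U_0^n|^2-e^\mu|U_J^n|^2\big).
\]
For $e^\mu\ge2\|K\|^2+1$ the bracket is at most $\mathcal L^n-|U_J^n|^2+2|Bv^n|^2$. Iteration gives the claim.
\end{proof}

To see where the factor in \eqref{intro} comes from, consider one upwind cell. Its transfer function is $\nu/(z-1+\nu)$, and it delays slow signals by $1/\nu$ steps. An input that leaves $J$ such cells at rest must cancel the $J$-fold pole at $1-\nu$. The way to do this without amplifying any frequency is to use the factor
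\[
\Big(\frac{z-(1-\nu)}{1-(1-\nu)z}\Big)^J ,
\]
whose derivative at $z=1$ is $J(2-\nu)/\nu$ rather than $J/\nu$. The next section turns this observation into matching upper and lower bounds.

\section{Main results}\label{sec2}

\subsection{Systems coupled in cascades}

\begin{defn}[Cascade form]
The boundary condition has cascade form if the indices $1,\dots,m$ can be partitioned into ordered lists $\mathcal C=(i_1,\dots,i_r)$, each with its own scalar control $v_{\mathcal C}$, such that
\[
U_{i_1}(t,0)=(KU(t,1))_{i_1}+v_{\mathcal C}(t),\qquad U_{i_s}(t,0)=k_{i_s}U_{i_{s-1}}(t,1)\quad(2\le s\le r),
\]
with $k_{i_s}\neq0$. The rows $i_1$ of $K$, called the controlled rows, are arbitrary.
\end{defn}

This includes the $2\times2$ system of \eqref{intro}, and every system whose incoming characteristics are all controlled independently. By following characteristics, the least time for steering all solutions of \eqref{pde} to zero is $T_0=\max_{\mathcal C}\sum_{i\in\mathcal C}\tau_i$.

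\begin{thm}[Uniform control time]\label{thm:cascade}
Let the boundary condition have cascade form, and assume
\begin{equation}\label{range}
\nu_i\le q_i\le\frac{1+\nu_i^2}2,\qquad i=1,\dots,m.
\end{equation}
Then
\begin{equation}\label{formula}
T^\sharp=\max_{\mathcal C}\sum_{i\in\mathcal C}(2-\nu_i)\tau_i .
\end{equation}
If $T$ is smaller than the right-hand side, there are $c>0$ and an initial datum, constant in each component, such that for large $J$ every control steering it to zero in time $T$ has $|v|\ge e^{cJ}|U^0|$. If the controlled rows of $K$ vanish, this lower bound holds for all $q_i>0$.
\end{thm}

The proof reduces the system to chains. A \emph{chain} of length $d$ is a system
\begin{equation}\label{chain}
u_j^{n+1}=u_j^n-\alpha_j(u_j^n-u_{j-1}^n)+\gamma_j(u^n_{j+1}-u_j^n),\quad1\le j\le d,\qquad u_0^n=g^n,
\end{equation}
with $\alpha_j>0$, real $\gamma_j$, $\gamma_d=0$ and control $g$. We write it as $u^{n+1}=Au^n+bg^n$ with $b=\alpha_1e_1$. The constant vector $\mathbf 1$ satisfies $(I-A)\mathbf 1=b$.

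Let $A_j$ be the leading $j\times j$ block of $A$, and put $R_j(z)=\det(z-A_{j-1})/(\alpha_1\cdots\alpha_j)$. Thus $R_1=1/\alpha_1$ and, with $R_0=0$ and $\gamma_0=0$,
\[
\alpha_{j+1}R_{j+1}=(z-1+\alpha_j+\gamma_j)R_j-\gamma_{j-1}R_{j-1}.
\]
The unit vectors obey the same recursion with $A$ in place of $z$. By induction, with $r_j=R_j(1)$,
\begin{equation}\label{cyclic}
e_j=R_j(A)b,\qquad\alpha_jr_j-\gamma_{j-1}r_{j-1}=1 .
\end{equation}
Hence a polynomial $\Pi$ with $\Pi(A)b=0$ is divisible by $p(z)=\det(z-A)=\prod_k(z-z_k)$. This applies to $1+(z-1)\sum_jR_j(z)$, which has degree $d$ and therefore equals $p(z)/p(1)$. Differentiating at $z=1$ gives $\sum_k(1-z_k)^{-1}=\sum_jr_j$. We define
\begin{equation}\label{Nsharp}
N^\sharp:=\sum_{j=1}^d(2r_j-1)=\sum_{k=1}^d\frac{1+z_k}{1-z_k}=\sum_{k=1}^d\frac{1-|z_k|^2}{|1-z_k|^2},\qquad
\Theta(z):=\prod_{k=1}^d\frac{z-z_k}{1-\bar z_kz}.
\end{equation}
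The \emph{upwind chain}, with $\alpha_j=\nu$ and $\gamma_j=0$, has $z_k=1-\nu$, $r_j=1/\nu$ and $N^\sharp=d(2-\nu)/\nu$.

\begin{lem}[Lower bound]\label{lem:lower}
For $\delta,\eta>0$ there is $c=c(\delta,\eta)>0$ with the following property. If $|1-z_k|\ge\delta$ for all $k$, and $g$ steers $\mathbf 1$ to zero in $N\le N^\sharp-\eta d$ steps, then $1+2\sqrt N|g|\ge e^{cd}$.
\end{lem}

\begin{proof}
Multiplying the equation $u^N=0$ by $I-A$ gives $\Pi(A)b=0$, where
\[
\Pi(z)=z^N+(1-z)\sum_{n<N}g^nz^{N-1-n}.
\]
Thus $F=\Pi/\Theta$ is a polynomial, and $|F(1)|=1$. On the unit circle, $|F|=|\Pi|\le H:=1+2\sqrt N|g|$. By the maximum principle, $|F|\le H$ inside the circle and $|\Pi(z)|\le H|z|^N$ outside it. We use
\[
\Big|\frac{1-\bar az}{z-a}\Big|^2=1-(|z|^2-1)\frac{1-|a|^2}{|z-a|^2}
\]
and $\log(1+x)\le x$ to obtain, for $|z|\ge1$ and $|z-1|\le\delta/2$,
\[
\log|F(z)|\le\log H+\frac{|z|^2-1}2\Big(N-\sum_k\frac{1-|z_k|^2}{|z-z_k|^2}\Big).
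\]
On $|z-1|\le\delta/2$, each term of the sum has a Lipschitz constant depending only on $\delta$. So there is $\rho=\rho(\delta,\eta)>0$ such that the bracket is at most $-\eta d/2$ on $|z-1|=\rho$. The mean of $(|z|^2-1)_+$ on this circle is at least $2\rho/\pi$. Since $\log|F|$ is subharmonic,
\[
0=\log|F(1)|\le\log H-\frac{\eta\rho d}{2\pi}.\qedhere
\]
\end{proof}

For the upper bound we need one contour that suits all eigenvalues at once. Let $\Gamma$ consist of the two spiral arcs
\[
z=e^{-s},\qquad s=\sigma(1\pm\mathrm i\sqrt3),\qquad0\le\sigma\le\pi/\sqrt3 .
\]
This is a Jordan curve through $1$ whose interior contains $[0,1)$.

\begin{lem}\label{lem:contour}
For $z\in\Gamma$ and $0\le a<1$,
\[
\max\Big\{1,\frac{|z-a|}{1-a}\Big\}\,\Big|\frac{1-az}{z-a}\Big|\le\exp\Big(\sigma\,\frac{1+a}{1-a}\Big).
\]
\end{lem}

\begin{proof}
Since $|1-z|\le|s|=2\sigma$, we have $|1-az|/(1-a)\le1+2a\sigma/(1-a)$. This deals with the second entry of the maximum.

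For the first, put $f(a)=\log|(1-az)/(z-a)|$. Then
\[
f(0)=\sigma,\qquad f'(a)=\re\frac{2\sinh s}{D},\qquad D=1+a^2-2a\cosh s .
\]
Let $\theta=\sqrt3\sigma\in[0,\pi]$. We have $\re\cosh s=\cosh\sigma\cos\theta\le1$. This is clear for $\theta\ge\pi/2$, and otherwise follows from $\cosh\sigma\le e^{\sigma^2/2}$ and $\cos\theta\le e^{-\theta^2/2}$. Consequently $|D|\ge(1-a)^2$, and
\[
\re(\bar D\sinh s)=\sinh\sigma\big[(1-a)^2\cos\theta-2a(\cosh\sigma-\cos\theta)\big]\le(1-a)^2\tanh\sigma\le(1-a)^2\sigma .
\]
Hence $f'(a)\le2\sigma/(1-a)^2$, and integration gives $f(a)\le\sigma(1+a)/(1-a)$.
\end{proof}

\begin{lem}[Upper bound]\label{lem:upper}
Assume $\gamma_j\ge0$ for all $j$ and $z_k\in[0,1)$ for all $k$. For every integer $N>N^\sharp$ and every $\phi\in\mathbb R^d$,
\[
|(A^\top)^N\phi|^2\le\frac{N\sum_jr_j^2}{(N-N^\sharp)^2}\sum_{n<N}(\phi\cdot A^nb)^2 .
\]
\end{lem}

\begin{proof}
Put $y_n=\phi\cdot A^nb$ for all $n\ge0$, and $\hat y(z)=\phi\cdot(z-A)^{-1}b=\sum_ny_nz^{-n-1}$. The function $F=\Theta\hat y=\sum_{k\ge0}f_kz^k$ is holomorphic near the closed unit disc, and $\sum|f_k|^2=|y|^2$.

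\emph{Step 1: the first $N$ observations control all others.} On the unit circle,
\[
zF'\bar F=\frac{z\Theta'}{\Theta}|\hat y|^2+z\hat y'\,\overline{\hat y},\qquad
\frac{z\Theta'}\Theta=\sum_k\frac{1-z_k^2}{|z-z_k|^2}\le N^\sharp .
\]
The mean of $zF'\bar F$ is $\sum k|f_k|^2\ge0$. Therefore
\begin{equation}\label{mean}
\sum_{n\ge0}(n+1)y_n^2\le N^\sharp|y|^2,\qquad\text{and so}\qquad|y|^2\le\frac N{N-N^\sharp}\sum_{n<N}y_n^2 .
\end{equation}

\emph{Step 2: the observations control the final state.} The polynomials $\det(z-A_j)$ do not change if $A$ is replaced by the symmetric matrix with the same diagonal and off-diagonal entries $\sqrt{\alpha_{j+1}\gamma_j}$. Order the $z_k$ and the zeros $z_k'$ of $R_j$ decreasingly. Cauchy's interlacing theorem gives $0\le z_k'\le z_k$.

The function $t\mapsto\max\{1,|1-t(1-z)|\}$ is convex and minimal at $0$, so it is non-decreasing for $t\ge0$. Taking $t=1/(1-z_k')$ and $t=1/(1-z_k)$, we find
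\[
|R_j(z)|=r_j\prod_{k<j}\frac{|z-z_k'|}{1-z_k'}\le r_j\prod_{k=1}^d\max\Big\{1,\frac{|z-z_k|}{1-z_k}\Big\}.
\]
By Lemma \ref{lem:contour}, $|z^NR_j/\Theta|\le r_je^{-(N-N^\sharp)\sigma}$ on $\Gamma$. Moreover $|F(z)|\le|y|(1-e^{-2\sigma})^{-1/2}$ and $|dz|=2e^{-\sigma}d\sigma$, so $|F|\,|dz|\le2|y|(2\sigma)^{-1/2}d\sigma$. By \eqref{cyclic} and Cauchy's formula,
\[
|\phi\cdot A^Ne_j|=\Big|\frac1{2\pi}\oint_\Gamma\frac{z^NR_j}{\Theta}F\,dz\Big|
\le\frac{2r_j|y|}\pi\int_0^\infty\frac{e^{-(N-N^\sharp)\sigma}}{\sqrt{2\sigma}}\,d\sigma\le\frac{r_j|y|}{\sqrt{N-N^\sharp}} .
\]
Square, sum over $j$ and use \eqref{mean}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cascade}]
Suppose first that the controlled rows of $K$ vanish. After multiplying the components by constants, all $k_{i_s}$ equal one. Each list $\mathcal C$ is then a separate chain. On each component its coefficients are the $\alpha,\gamma$ of \eqref{rj}, except that $\gamma_j=0$ in the last cell. Since $q>0$, we have $|\gamma|<\alpha$. By \eqref{cyclic}, the numbers $r_j$ on each component are those of \eqref{rj}. They are bounded, and
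\[
N^\sharp\dt=\sum_{i\in\mathcal C}(2-\nu_i)\tau_i+O(\dt).
\]

The matrix $A$ is block triangular, with one block for each component. Let $u$ be an eigenvector of a block, with eigenvalue $z$. Put $u_0=0$, $D_j=u_j-u_{j-1}$ and $D_{J+1}=0$, so that $\alpha D_j-\gamma D_{j+1}=(1-z)u_j$. Fix $\theta\in(0,1)$ with $|\gamma|\le\theta^2\alpha$, and let $\|u\|=\max_j\theta^j|u_j|$. Then
\[
(1-\theta)\|u\|\le\|D\|,\qquad\alpha(1-\theta)\|D\|\le|1-z|\,\|u\|.
\]
Thus $|1-z|\ge\alpha(1-\theta)^2$ for all $J$. Lemma \ref{lem:lower}, applied to a list attaining the maximum in \eqref{formula}, gives the exponential lower bound for all $q_i>0$.

Now assume \eqref{range}. Then $\gamma\ge0$, and symmetrisation shows that the eigenvalues of a block are real and at least $1-q-\sqrt{q^2-\nu^2}\ge0$. They are at most one, because the block is non-negative with row sums at most one. They differ from one by the previous paragraph. Lemma \ref{lem:upper} and \eqref{obs} give bounded costs for every $T$ above \eqref{formula}.

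For general $K$, take the inflow $g^n_{\mathcal C}=(KU_J^n)_{i_1}+v^n_{\mathcal C}$ as the new control. Lemma \ref{lem:wp}, applied with and without the controlled rows, gives $|g|\le C(|U^0|+|v|)$ and $|v|\le C(|U^0|+|g|)$ on bounded time intervals. Both bounds therefore carry over.
\end{proof}

\begin{rem}
For the upwind scheme the proof also covers continuous speeds with $0<\lambda a_i(x)\le1$. Here $\alpha_j$ is the local Courant number, $\gamma_j=0$ and $r_j=1/\alpha_j$. The terms in \eqref{formula} become $\int_0^1(2-\lambda a_i(x))/a_i(x)\,dx$.
\end{rem}

\begin{rem}
A time-independent linear state feedback that extinguishes all solutions does so within $mJ$ steps, that is, in time $\sum_i\nu_i\tau_i$. For a single cascade with some $\nu_i<1$, this is below \eqref{formula}. Under \eqref{range}, such a feedback therefore produces exponentially large controls.
\end{rem}

\subsection{Systems with a common Courant number}

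If all components have the same Courant number $\nu$, an upwind step is a convex combination of the identity and the step with Courant number one. This algebraic fact already produces the factor $2-\nu$.

\begin{thm}[Transfer principle]\label{thm:transfer}
For each $J$ let $X^{l+1}=SX^l+Ev^l$ be a real finite-dimensional system, with any numbers of states and controls. Assume that for some $T_0>0$:
\begin{itemize}
\item[(A1)] there are $C,\mu>0$ such that all solutions satisfy $|X^l|\le Ce^{\mu l/J}(|X^0|+|v|)$;
\item[(A2)] for each $T>T_0$ and large $J$, every state $X$ can be reached from zero in $\lfloor TJ\rfloor$ steps with $|v|\le C_T|X|$;
\item[(A3)] for each $T<T_0$ and large $J$, some state cannot be reached from zero in $\lfloor TJ\rfloor$ steps.
\end{itemize}
Let $0<\nu\le1$. Then the scheme
\begin{equation}\label{averaged}
X^{n+1}=(1-\nu)X^n+\nu(SX^n+Ev^n),\qquad\dt=\nu/J,
\end{equation}
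has $T^\sharp=(2-\nu)T_0$. For $T<T^\sharp$ there is $c>0$ such that $C_J(T)\ge e^{cJ}$ for large $J$. The inequality $T^\sharp\le(2-\nu)T_0$ needs only (A1) and (A2).
\end{thm}

\begin{proof}
Put $A=(1-\nu)I+\nu S$. Steps 1 and 2 prove the upper bound, and Steps 3 and 4 the lower bound.

\emph{Step 1: a filter that gives every observation finite support.} Let $T>(2-\nu)T_0$. Choose $\eta>0$ with $(2-\nu)(T_0+3\eta)<T$, and put $L=\lfloor(T_0+\eta)J\rfloor$, $k=\lfloor\eta J\rfloor$ and $d=L+2k$. Given $\phi$, let $Y(0,l)=E^\top(S^\top)^l\phi$ for $l\ge0$, and $Y(0,l)=0$ for $l<0$. The dual forms of (A1) and (A2) are
\begin{equation}\label{dual}
\sum_{0\le l<d}|Y(0,l)|^2\le C|\phi|^2,\qquad|\phi|^2\le C\sum_{0\le l<L}|Y(0,l)|^2 .
\end{equation}
Hence there is a block matrix $W$, independent of $\phi$ and with $\|W\|\le C$, such that
\[
Y(0,s)=\sum_{0\le i<L}W_{si}Y(0,i),\qquad L+k\le s<d .
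\]
For $l\ge d$, apply this to $(S^\top)^{l-s}\phi$ and average over the $k$ values of $s$. We obtain
\begin{equation}\label{filter}
Y(0,l)=\sum_jH_jY(0,l-j)\quad(l\ge d),\qquad H(w)=\sum_jH_jw^j:=\frac1k\sum_{s,i}W_{si}w^{s-i}.
\end{equation}
On the unit circle, $\|H\|\le\|W\|\sqrt{L/k}\le C$. All exponents exceed $k$, so $\|H(w)\|\le C|w|^k$ for $|w|\le1$.

\emph{Step 2: comparison with an upwind chain.} For $l\in\mathbb Z$ define
\[
Y(n+1,l)=(1-\nu)Y(n,l)+\nu Y(n,l+1),\qquad Z(n,l)=Y(n,l)-\sum_jH_jY(n,l-j).
\]
For $l\ge0$ we have $Y(n,l)=E^\top(S^\top)^l(A^\top)^n\phi$. In particular, the observation of \eqref{averaged} is $\nu Y(n,0)$. Both arrays vanish for $l<-n$, and $Z$ obeys the same recursion as $Y$.

For $j\ge0$, the generating function of $Y(\cdot,-j)$ is that of $Y(\cdot,0)$ multiplied by $\kappa(w)^j$, where $\kappa(w)=\nu w/(1-(1-\nu)w)$. Since $\kappa$ maps the unit disc into itself, $Z(\cdot,0)$ is the image of $Y(\cdot,0)$ under the bounded causal filter $I-H\circ\kappa$. Thus
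\[
\sum_{n<N}|Z(n,0)|^2\le C\sum_{n<N}|Y(n,0)|^2 .
\]
By \eqref{filter}, $Z(n,l)=0$ for $l\ge d$. On $0\le l<d$, each component of $Z$ therefore solves the adjoint of the upwind chain of length $d$. As $N-d(2-\nu)/\nu\ge cJ$, Lemma \ref{lem:upper} gives the first of the inequalities
\[
\sum_{l\ge0}|Z(N,l)|^2\le C\sum_{n<N}|Z(n,0)|^2,\qquad\sum_{l<0}|Z(N,l)|^2\le\nu\sum_{n<N}|Z(n,0)|^2 .
\]
The second follows from convexity, because $Z(0,l)=0$ for $l<0$.

Choose $\rho=e^{-C_1/J}$, with $C_1$ so large that $\|H\|\le1/2$ on $|w|\le\rho$. In the norm $(\sum_{l<L}\rho^{2l}|\cdot|^2)^{1/2}$, convolution with $H$ has norm at most $1/2$. So the norm of $Y(N,\cdot)$ is at most twice that of $Z(N,\cdot)$. The weights are bounded above and below for $-N\le l<L$. Applying \eqref{dual} to $(A^\top)^N\phi$, we conclude that
\[
|(A^\top)^N\phi|^2\le C\sum_{0\le l<L}|Y(N,l)|^2\le C\sum_l|Z(N,l)|^2\le C\sum_{n<N}|Y(n,0)|^2 .
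\]
By \eqref{obs}, the costs are bounded.

\emph{Step 3: an upwind chain inside the system.} Let $T<(2-\nu)T_0$, let $\eta>0$ be small, and now put $d=\lfloor(T_0-\eta)J\rfloor$. By (A3) there is a unit vector $\phi$ with $E^\top(S^\top)^l\phi=0$ for $l<d$. For any solution of \eqref{averaged}, the numbers
\[
u_j^n=\phi\cdot S^{d-j}X^n,\qquad 0\le j\le d,
\]
then solve the upwind chain with inflow $g^n=u_0^n$. By (A1) and the binomial formula, $\|A^n\|\le C$ for $n\le N$, and hence $|g|\le CJ(|X^0|+|v|)$. If $u^0=\mathbf 1$ and $X^N=0$, Lemma \ref{lem:lower} gives
\[
|X^0|+|v|\ge e^{c_0J}
\]
for large $J$, where $c_0>0$ is independent of the small number $\eta$. It remains to find $X^0$ with $u^0=\mathbf 1$ and $|X^0|\le\sqrt d\,e^{c_0J/2}$. By duality, it suffices to prove
\begin{equation}\label{onto}
|P|\le e^{c_0J/2}|\psi|\qquad\text{whenever}\quad\psi=\sum_{j=1}^dP_j(S^\top)^{d-j}\phi .
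\end{equation}

\emph{Step 4: proof of \eqref{onto}.} Put $h(w)=\sum_{i\ge0}w^iE^\top(S^\top)^{d+i}\phi$ and $P(w)=\sum_jP_jw^j$. By the choice of $\phi$,
\[
P(w)h(w)=\sum_{l\ge0}w^lE^\top(S^\top)^l\psi .
\]
Fix $\rho\in(3/4,1)$. For large $J$, (A1) gives $|h|\le C_\rho$ and $|Ph|\le C_\rho|\psi|$ on $|w|\le\rho$. By (A2) in time $T_0+\eta$, the coefficients of $h$ with index at most $3\eta J$ have norm at least $c_\eta>0$. So for large $J$ there is $w_0$ with $|w_0|=1/2$ and $|h(w_0)|\ge e^{-3\eta J}$.

Let $f$ be the scalar component of $h$ in the direction of $h(w_0)$. Divide $f$ by the Blaschke product of its zeros for the disc $|w|<\rho$. The quotient $f_0$ has no zeros in this disc, and
\[
|f_0|\le C_\rho,\qquad|Pf_0|\le C_\rho|\psi|,\qquad|f_0(w_0)|\ge e^{-3\eta J}.
\]
Harnack's inequality for $\log(C_\rho/|f_0|)$ gives $|f_0|\ge C_\rho e^{-C_\rho'\eta J}$ on $|w|=\rho^2$ for large $J$, where $C'_\rho$ depends only on $\rho$. Therefore
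\[
\rho^{2d}|P|\le\max_{|w|=\rho^2}|P(w)|\le e^{C'_\rho\eta J}|\psi| .
\]
Choosing first $\rho$ close to one and then $\eta$ small proves \eqref{onto}.
\end{proof}

\begin{cor}\label{cor}
Consider the upwind scheme with Courant number $0<\nu<1$.
\begin{itemize}
\item[(a)] In \eqref{pde} let all $a_i=1$, and let $K,B$ be arbitrary. Let $T_0\le\infty$ be the least integer $r$ with $\rank[B,KB,\dots,K^{r-1}B]=m$, which is the least time of exact controllability of \eqref{pde}. Then $T^\sharp=(2-\nu)T_0$.
\item[(b)] Let $U=(U^+,U^-)\in\mathbb R^k\times\mathbb R^k$, and consider
\[
\partial_tU+\diag(I,-I)\,\partial_xU=M(x)U,\qquad U^+(t,0)=v(t),\quad U^-(t,1)=QU^+(t,1),
\]
with $M$ continuous and $Q$ invertible. Discretise the source by adding $\dt\,M(x_j)U_j^n$ in the cell with centre $x_j$. Then $T^\sharp=2(2-\nu)$.
\end{itemize}
\end{cor}

\begin{proof}
Both schemes have the form \eqref{averaged}, where $(S,E)$ is the scheme with $\dt=\dx$.

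(a) For $\dt=\dx$ the inflow satisfies $g^l=Kg^{l-J}+Bv^l$, and the state consists of its last $J$ values. These are $J$ independent copies of the system $(K,B)$, just as \eqref{pde} reduces to $g(t)=Kg(t-1)+Bv(t)$. If $T_0<\infty$, this gives (A2) and (A3), and Lemma \ref{lem:wp} gives (A1).

If $T_0=\infty$, some left eigenvector $\ell^*$ of $K$ has $\ell^*B=0$. Then $\ell^*U$ solves an uncontrolled scheme. For $J\ge2$ its matrix has trace $J(1-\nu)\ne0$, so it is not nilpotent, and $T^\sharp=\infty$.

(b) Replacing $U^-$ by $Q^{-1}U^-$, we may assume $Q=I$. Then $S$ is a shift along $2J$ cells plus a matrix of norm $O(\dx)$, which gives (A1). There are $2kJ$ states and $k$ controls, which gives (A3) with $T_0=2$.

To prove (A2), let $\phi^l=(S^\top)^l\phi^0$. With $M_j=M(x_j)$,
\begin{equation}\label{adj}
\phi_j^{l+1,\pm}=\phi^{l,\pm}_{j\pm1}+\dx\,(M_j^\top\phi_j^l)^\pm,\qquad\phi_0^{l,-}=0,\qquad\phi^{l,+}_{J+1}=\phi_J^{l,-}.
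\end{equation}
The observation is $y^l=\phi_1^{l,+}$. We have $|\phi^{l+1}|^2+|y^l|^2\ge(1-C\dx)|\phi^l|^2$, and so
\begin{equation}\label{back}
|\phi^0|^2\le C\Big(|\phi^l|^2+\sum_{i<l}|y^i|^2\Big),\qquad l\le2J.
\end{equation}
Let $\Phi_j(w)=\sum_l\phi_j^lw^l$. Solving \eqref{adj} first for $\Phi_j^-$ and then for $\Phi_{j+1}^+$ gives
\[
\binom{\Phi_{j+1}^+}{\Phi_j^-}=\big[\diag(w^{-1}I,wI)+O(\dx)\big]\binom{\Phi_j^+}{\Phi^-_{j-1}}+O(1)\,\phi_j^0 .
\]
For large $J$ the coefficients are holomorphic in $0<|w|\le2$, with at most a simple pole at $0$. The bounds are uniform on $1\le|w|\le2$.

Iterating from $j=1$ gives $\Phi_j=P_j\Phi_1^++V_j$. Here $P_j$ and $V_j$ are holomorphic in $0<|w|\le2$, with poles of order at most $J$ at $0$. Moreover $\|P_j\|\le C$ on $|w|=1$, and $|V_j|\le C\sqrt J\,2^J|\phi^0|$ on $|w|=2$. By Parseval's identity, for $0<\eta<1/2$,
\[
\sum_{(1+\eta)J\le l\le(1+2\eta)J}|\phi_j^l|^2\le C\sum_{i\le(2+2\eta)J}|y^i|^2+CJ4^{-\eta J}|\phi^0|^2 .
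\]
Sum over $j$, average \eqref{back} over this range of $l$, and absorb the last term. This gives $|\phi^0|^2\le C_\eta\sum_{i\le(2+2\eta)J}|y^i|^2$ for large $J$, which is the dual form of (A2).
\end{proof}

Part (a) also covers every system \eqref{pde} with commensurate travel times, provided each component has its own mesh and all Courant numbers agree. One cuts the components into pieces of equal travel time.

\subsection{The best decay rate for an arbitrary boundary coupling}

We return to a common mesh and arbitrary $a_i$, $K$ and $B$.

\begin{defn}[Attainable rate]
A rate $\omega\in\mathbb R$ is attainable if there are a constant $C$ and, for large $J$, linear feedbacks $v^n=F_JU^n$ such that all closed-loop solutions satisfy
\[
\sup_ne^{2\omega t^n}|U^n|^2+\sum_ne^{2\omega t^n}|v^n|^2\le C|U^0|^2 .
\]
\end{defn}

Let $\mathbb G$ be the closure of $\{(e^{-\mathrm i\xi\tau_1},\dots,e^{-\mathrm i\xi\tau_m}):\xi\in\mathbb R\}$. For $\sigma\in\mathbb R$, $\varepsilon\ge0$ and $\chi\in\mathbb G$, put
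\[
G(\sigma,\varepsilon,\chi)=\diag\big(\chi_i\,e^{-\sigma\tau_i-\varepsilon\beta_i}\big),\qquad\beta_i=(1-\nu_i)\tau_i^2 .
\]
The artificial viscosity enters through the parameter $\varepsilon$.

\begin{thm}[Best decay rate]\label{thm:rate}
Consider the upwind scheme with all $\nu_i<1$. With $\inf\emptyset=\infty$, let
\[
\omega^\sharp=\inf\big\{-\sigma:\ \rank[\,I-KG(\sigma,\varepsilon,\chi),\,B\,]<m\ \text{ for some }\varepsilon\ge0,\ \chi\in\mathbb G\big\}.
\]
Every $\omega<\omega^\sharp$ is attainable, and no $\omega>\omega^\sharp$ is. If $\omega^\sharp<\infty$, then $T^\sharp=\infty$.
\end{thm}

\begin{proof}
Put $g^n=U_0^n$, and write $\hat g(z)=\sum_ng^nz^{-n}$, and similarly for other sequences. Let $\kappa_i(z)=\nu_i/(z-1+\nu_i)$ and $G_J=\diag(\kappa_i^J)$. The boundary condition is equivalent to
\begin{equation}\label{ztr}
(I-KG_J)\hat g-B\hat v=K\hat f,\qquad\hat f_i=\frac z{\nu_i}\sum_{j=1}^J\kappa_i^{J+1-j}U^0_{i,j},
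\end{equation}
where $f$ is the outflow produced by $U^0$ with zero inflow.

\emph{Step 1: the limits of $G_J$.} Let $z=e^{s\dt}$, with $s=\sigma+\mathrm i\xi$, $\sigma\ge-\omega$ and $|\xi|\dt\le\pi$. The identity
\[
|z-1+\nu_i|^2=(|z|-1+\nu_i)^2+2|z|(1-\nu_i)(1-\cos\xi\dt)
\]
shows that $G_J$ is uniformly bounded for large $J$. It also shows that $G_J\to0$ if $\sigma\to\infty$ or $\xi^2\dx\to\infty$. If both quantities stay bounded, Taylor's formula gives
\[
J\log\kappa_i=-\tau_is+\tfrac12\beta_is^2\dx+O(|s|^3\dx^2)=-\mathrm i\xi\tau_i-\sigma\tau_i-\tfrac12\beta_i\xi^2\dx+o(1).
\]
So every limit point of $G_J$ in this region is $0$ or some $G(\sigma,\varepsilon,\chi)$ with $\sigma\ge-\omega$.

Conversely, each $G(\sigma,\varepsilon,\chi)$ is a limit of $G_J(z_J)$ with $|z_J|=e^{\sigma\dt}$. Indeed, by almost periodicity the curve $\xi\mapsto(e^{-\mathrm i\xi\tau_i})_i$ visits each neighbourhood of $\chi$ with bounded gaps. We can therefore approach $\chi$ along $\xi_J=\sqrt{2\varepsilon J}+o(\sqrt J)$.

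\emph{Step 2: rates below $\omega^\sharp$.} Let $\omega<\omega^\sharp$. By Step 1 and compactness, $\Psi=[I-KG_J,-B]$ satisfies $cI\le\Psi\Psi^*\le CI$ on $e^{-\omega\dt}\le|z|\le\infty$ for large $J$. The matrix corona theorem \cite{Ca,Fu} states that a holomorphic matrix function with these bounds on a disc has a holomorphic right inverse, bounded in terms of $c$, $C$ and the matrix size only. Apply this inverse to $K\hat f$, and take real parts of the resulting sequences. We obtain a solution of \eqref{ztr} with
\[
\sum_ne^{2\omega t^n}\big(|g^n|^2+|v^n|^2\big)\le C\sum_ne^{2\omega t^n}|f^n|^2 .
\]
By convexity, $\mathcal L_i^n=\sum_je^{-\mu j\dx}(U^n_{i,j})^2$ satisfies
\[
\mathcal L_i^{n+1}\le(1-\nu_i+\nu_ie^{-\mu\dx})\mathcal L_i^n+\nu_ie^{-\mu\dx}\big((g_i^n)^2-e^{-\mu}(U^n_{i,J})^2\big).
\]
Choose $\mu$ with $a_i\mu>2|\omega|+1$ for all $i$. Summation then gives
\[
\sum_ne^{2\omega t^n}\big(\dt\,|U^n|^2+|U_J^n|^2\big)\le C\Big(|U^0|^2+\sum_ne^{2\omega t^n}|g^n|^2\Big).
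\]
We use this first with zero inflow, to bound $f$, and then with the inflow found above. Thus every $U^0$ admits a control with
\begin{equation}\label{lq}
\sum_ne^{2\omega t^n}\big(\dt\,|U^n|^2+|v^n|^2\big)\le C|U^0|^2 .
\end{equation}
The minimiser of the left-hand side is unique and linear in $U^0$, and its tail is the minimiser for the current state. It is therefore given by a feedback $v^n=F_JU^n$. For $n\ge J$, apply Lemma \ref{lem:wp} from each of the preceding $J$ time levels and average; for $n<J$, apply it from level zero. This bounds $e^{2\omega t^n}|U^n|^2$, so $\omega$ is attainable.

\emph{Step 3: rates above $\omega^\sharp$.} Suppose that $\omega>\omega^\sharp$ is attainable. There are $G=G(\sigma,\varepsilon,\chi)$ with $\sigma>-\omega$, and $\ell\ne0$, such that $\ell^*(I-KG)=0$ and $\ell^*B=0$. In particular, $(\ell^*K)_i\ne0$ for some $i$.

Take $z_J$ as in Step 1. Put $U^0_{i,j}=\kappa_i(z_J)^j$, and let the other components vanish. Complex data are allowed by linearity. Then $|U^0|\le C\sqrt J$ and $|\ell^*K\hat f(z_J)|\ge cJ$. Lemma \ref{lem:wp} on successive blocks of $J$ steps, together with $\sigma+\omega>0$, gives $|\hat g(z_J)|\le C\sqrt J\,|U^0|\le CJ$. Multiplying \eqref{ztr} by $\ell^*$ now yields $cJ\le o(J)$, a contradiction.

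Finally, if $T^\sharp<\infty$, bounded null controls and Lemma \ref{lem:wp} give \eqref{lq} for every $\omega$. All rates are then attainable, so $\omega^\sharp=\infty$.
\end{proof}

\section{Examples}\label{sec3}

We evaluate the formulas for the three linear or linearised test cases of \cite{BW}, with $\mathrm{CFL}=\max_i\nu_i$. All values follow from the theorems, and no simulation is involved. One-sided control means a control at one end and a non-zero reflection at the other.

\subsection{Example 1 - linear wave equation}

Here $a^\pm=\pm1$, and one-sided control of the differential problem takes time $T_0=2$. The upwind scheme has $T^\sharp=2.1$ for $\mathrm{CFL}=0.95$ and $T^\sharp=3$ for $\mathrm{CFL}=0.5$. As $\mathrm{CFL}\to0$, the time tends to $4$. By Corollary \ref{cor}(b), source terms do not change these values when the incoming invariant is the control.

For $\mathrm{CFL}=0.5$ and no source, the time equals $3$ for every viscosity coefficient $q\in[0.5,0.625]$. With the incoming invariant as the control, it is at least $3$ for the Lax--Wendroff and Lax--Friedrichs schemes.

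\subsection{Example 2 - isothermal Euler equations}

The linearisation in \cite{BW} has speeds $1.2$ and $-0.8$. For $\mathrm{CFL}=0.5$ we have
\[
\tau=\big(\tfrac56,\tfrac54\big),\qquad\nu=\big(\tfrac12,\tfrac13\big),\qquad\beta=\big(\tfrac{25}{72},\tfrac{25}{24}\big).
\]
One-sided control gives $T_0=25/12$ and $T^\sharp=10/3$.

Next let $K=\diag(k_1,k_2)$ and $B=(1,1)^\top$, where
\[
\log k_i=\sigma_0\tau_i+\varepsilon_0\beta_i,\qquad\sigma_0\in\mathbb R,\quad\varepsilon_0>0 .
\]
These gains form an open set. The rank in Theorem \ref{thm:rate} drops exactly when $KG=I$, so $\omega^\sharp=-\sigma_0$ and $T^\sharp=\infty$.

The differential problem is nevertheless exactly controllable in time $\tau_1+\tau_2$. Its adjoint observation is $y=y_1+y_2$, where $y_i(t+\tau_i)=k_iy_i(t)$. Write $y_2=e^{\sigma_2t}h$, with $\sigma_2=\tau_2^{-1}\log k_2$ and $h$ of period $\tau_2$. Then
\[
y(t+\tau_1)-k_1y(t)=e^{\sigma_2t}\big(e^{\sigma_2\tau_1}h(t+\tau_1)-k_1h(t)\big).
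\]
Translation is unitary on periodic functions, and $e^{\sigma_2\tau_1}\ne k_1$ because $\varepsilon_0>0$. So the norm of $y$ in $L^2(0,\tau_1+\tau_2)$ bounds those of $h$, $y_2$ and $y_1$, which is the required observability inequality.

For the matrix $K=e^{-\mu/2}I$ used in \cite{BW}, this gives the finite best rate $\omega^\sharp=0.8\mu$. For $K=\diag(e^{3/4},e^{3/2})$ it gives $\omega^\sharp=-3/5$. In that case no linear state feedback stabilises the upwind scheme uniformly in the mesh size.

\subsection{Example 3 - Saint-Venant equations}

The speeds are $8.761$ and $-3.761$, and we take $\mathrm{CFL}=0.5$. One-sided control gives $T_0\approx0.380$ and $T^\sharp\approx0.646$. With independent controls at both ends and any matrix $K$, the times are $T_0\approx0.266$ and $T^\sharp\approx0.475$.

\section{Conclusion}

The artificial viscosity of the upwind scheme vanishes with the mesh size, but its effect on boundary control does not. For cascades, and for the systems with a common Courant number in Corollary \ref{cor}, it multiplies the travel times in the least control time by exactly $2-\nu$. For cascades this factor is unchanged throughout the range \eqref{range} of viscosities. For general couplings, artificial viscosity can impose a finite or even negative best decay rate on an exactly controllable system.

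We have not treated the critical time $T=T^\sharp$, source terms with unequal Courant numbers, or the exact time for viscosities outside \eqref{range}. For the Lax--Wendroff scheme we have proved only the lower bound.

\begin{thebibliography}{99}
\small
\bibitem{BH} M.~K. Banda and M.~Herty. Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws. \emph{Math. Control Relat. Fields}, 3:121--142, 2013.
\bibitem{BW} M.~K. Banda and G.~Y. Weldegiyorgis. The effect of artificial viscosity on numerical boundary feedback control of linear hyperbolic systems. arXiv:2006.02484, 2020.
\bibitem{BC} G.~Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{BCH} G.~Bastin, J.-M. Coron and A.~Hayat. Diffusion and robustness of boundary feedback stabilization of hyperbolic systems. arXiv:2212.04879, 2022.
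\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Sharp extensions of Bernstein's inequality to rational spaces. \emph{Mathematika}, 43:413--423, 1996.
\bibitem{Ca} L.~Carleson. Interpolations by bounded analytic functions and the corona problem. \emph{Ann. of Math.}, 76:547--559, 1962.
\bibitem{CFMS} Y.~Chitour, S.~Fueyo, G.~Mazanti and M.~Sigalotti. Hautus--Yamamoto criteria for approximate and exact controllability of linear difference delay equations. \emph{Discrete Contin. Dyn. Syst.}, 43, 2023.
\bibitem{CG} J.-M. Coron and S.~Guerrero. Singular optimal control: a linear 1-D parabolic--hyperbolic example. \emph{Asymptot. Anal.}, 44:237--257, 2005.
\bibitem{CN} J.-M. Coron and H.-M. Nguyen. Optimal time for the controllability of linear hyperbolic systems in one-dimensional space. \emph{SIAM J. Control Optim.}, 57:1127--1156, 2019.
\bibitem{DE} J.~Dard\'e and S.~Ervedoza. On the cost of observability in small times for the one-dimensional heat equation. \emph{Anal. PDE}, 12:1455--1488, 2019.
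\bibitem{EZ} S.~Ervedoza and E.~Zuazua. Uniformly exponentially stable approximations for a class of damped systems. \emph{J. Math. Pures Appl.}, 91:20--48, 2009.
\bibitem{Fu} P.~A. Fuhrmann. On the corona theorem and its application to spectral problems in Hilbert space. \emph{Trans. Amer. Math. Soc.}, 132:55--66, 1968.
\bibitem{GH} S.~Gerster and M.~Herty. Discretized feedback control for systems of linearized hyperbolic balance laws. \emph{Math. Control Relat. Fields}, 9:517--539, 2019.
\bibitem{Gl} O.~Glass. A complex-analytic approach to the problem of uniform controllability of a transport equation in the vanishing viscosity limit. \emph{J. Funct. Anal.}, 258:852--868, 2010.
\bibitem{GS} S.~G\"ottlich and P.~Schillen. Numerical discretization of boundary control problems for systems of balance laws: feedback stabilization. \emph{Eur. J. Control}, 35:11--18, 2017.
\bibitem{HV} J.~K. Hale and S.~M. Verduyn Lunel. Strong stabilization of neutral functional differential equations. \emph{IMA J. Math. Control Inform.}, 19:5--23, 2002.
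\bibitem{HHMT} M.~Herty, K.~Hinzmann, S.~M\"uller and F.~Thein. Numerical boundary control of multi-dimensional hyperbolic equations. arXiv:2410.21890, 2024.
\bibitem{HO} L.~Hu and G.~Olive. Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls. \emph{J. Math. Pures Appl.}, 148:24--74, 2021.
\bibitem{IZ} J.~A. Infante and E.~Zuazua. Boundary observability for the space semi-discretizations of the 1-D wave equation. \emph{M2AN Math. Model. Numer. Anal.}, 33:407--438, 1999.
\bibitem{KM} S.~Karlin and J.~McGregor. Random walks. \emph{Illinois J. Math.}, 3:66--81, 1959.
\bibitem{Li} P.~Lissy. A link between the cost of fast controls for the 1-D heat equation and the uniform controllability of a 1-D transport-diffusion equation. \emph{C. R. Math. Acad. Sci. Paris}, 350:591--595, 2012.
\bibitem{Mi} S.~Micu. Uniform boundary controllability of a semidiscrete 1-D wave equation with vanishing viscosity. \emph{SIAM J. Control Optim.}, 47:2857--2885, 2008.
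\bibitem{Mil} L.~Miller. Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time. \emph{J. Differential Equations}, 204:202--226, 2004.
\bibitem{NZ} M.~Negreanu and E.~Zuazua. Uniform boundary controllability of a discrete 1-D wave equation. \emph{Systems Control Lett.}, 48:261--279, 2003.
\bibitem{Ru} D.~L. Russell. Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions. \emph{SIAM Rev.}, 20:639--739, 1978.
\bibitem{Prop} A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension. Preprint, arXiv:2612.47355.
\end{thebibliography}

\end{document}
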